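# THE SAMPLED SCAN: WHEN 1-D SCANS CAN REPLACE A 2-D RECURRENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Vision state space models either run a 2-D wavefront recurrence, as Mamba2D does, or stack 1-D scans along rows and columns, as Delay-SSD does with lagged inputs. For two classes of input-dependent gates, we determine up to logarithmic factors how many layers of the second kind simulate one layer of the first on a $W\times W$ grid. Call the gates *stable* if the absolute weights entering each state sum to at most one. For stable gates, $O(\log^2W)$ layers with a random positional embedding, $O(\log^2W)$ state entries and $O(\log^2W)$ bits of precision reach inverse-polynomial error with high probability. For *rotation* gates, a stack with $N$ state entries per layer, lags $\pm W$ and $\beta\ge\log W$ bits of precision needs $\Omega(\sqrt{W/(N\beta\log W)})$ layers even for constant error, and $O(\sqrt{W/N}+\log W)$ layers suffice. The first result rests on a new randomized algorithm, the sampled scan. It evaluates every stable linear recurrence, with arbitrary lags, signs and state dimension, to inverse-polynomial error in nearly linear work and polylogarithmic parallel depth.

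## 1 INTRODUCTION

State space models (SSMs) owe their parallel training to transitions that are cheap to compose. In Mamba-2 (Dao & Gu, 2024) a transition is a scalar, and so is a product of transitions. This fails once a state reads several earlier states. The transition across a region of an image, for example, is a dense matrix on the region's boundary.

Mamba2D (Baty et al., 2026) accepts this and sweeps the image one anti-diagonal at a time. Delay-SSD (Anonymous, 2026) avoids it by lagging inputs instead of states, and reports the same ImageNet accuracy. Its analysis concerns which positions a layer reaches. It leaves open whether anything was lost: can a shallow stack of 1-D scans compute what a 2-D recurrence computes? Reach cannot decide this, since a row scan followed by a column scan already connects every pair of pixels. The difficulty is that a square of side $m$ holds $m^2$ input-dependent gates, while a layer moves only $O(m)$ numbers per state entry across its boundary.

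We show that the answer depends on the norm that the gates control. Our contributions are the following.

- **The sampled scan** (§2): a randomized parallel scan that replaces each product of transitions by $O(\log L)$ random pointers per row, where $L$ is the length. It solves every stable recurrence with lagged states in nearly linear work and polylogarithmic depth, both logarithmic in the inverse error (Theorem 1).
- **A simulation** (§3.2): row and column scans can carry out this algorithm. A randomized stack of polylogarithmic depth, state and precision therefore computes every stable wavefront, including that of Mamba2D (Theorem 2).
- **A nearly tight separation** (§3.3): for rotation gates, lags $\pm W$ and logarithmic precision, the required depth is $\sqrt{W/N}$ up to logarithmic factors, for $N\le W$ (Theorem 3). The lower bound allows randomness and unlimited computation at each token.

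## 2 THE SAMPLED SCAN

This section defines the recurrences (§2.1), gives the algorithm (§2.2) and states its guarantees (§2.3). Proofs are in Appendices A and B. Lengths and grid sides are powers of two, and $\log$ is to base two.

### 2.1 Background: lagged states

A recurrence with lagged states is

$$h_t=\sum_{p\in\mathcal P_t}\gamma_t^{(p)}h_{t-p}+x_t,\qquad t=1,\dots,L,\tag{1}$$

where the lag set $\mathcal P_t\subseteq\{1,\dots,t-1\}$ and the real gates $\gamma_t^{(p)}$ may depend on the input. It is *stable* if $\sum_p|\gamma_t^{(p)}|\le1$ for all $t$. Lags $\{1,W\}$ give a wavefront on a flattened image, and lags $\{1,W,W^2\}$ give one on a video.

Taking the whole history as the state turns equation 1 into

$$\mathbf h_t=A_t\mathbf h_{t-1}+\mathbf x_t,\qquad \mathbf h_0=0,\qquad t=1,\dots,T=2^d,\tag{2}$$

where $d\ge1$ and each row of the possibly rectangular matrix $A_t$ has absolute sum at most one. We analyze this form. For an interval $I=(a,b]$, write $A_I=A_b\cdots A_{a+1}$. The interval is *dyadic* if it has the form $(j2^l,(j+1)2^l]$. An exact parallel scan forms $A_I$ for every dyadic $I$, and these products are its main cost.

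### 2.2 The sampled update

**Pointers in place of products.** Draw a matrix $F_t$ by letting row $u$ pick column $v$ with probability $|A_t(u,v)|$ and put the sign of $A_t(u,v)$ there. With the remaining probability the row is zero. For independent draws, $F_I=F_b\cdots F_{a+1}$ has mean $A_I$. Each of its rows is again a signed pointer or zero, so multiplying such matrices means following pointers.

For each dyadic $I$ of length at least two, let $\tilde A_I$ be the average of $K=9d$ independent copies of $F_I$, drawn independently for different $I$. For length one, let $\tilde A_I=A_I$.

**One pass.** Write $I'$ and $I''$ for the earlier and later halves of $I$, and $I(b)$ for the longest dyadic interval ending at $b$. Given an estimate $\mathbf z$ of the trajectory, draw fresh samples and compute

$$\mathbf g_{(t-1,t]}=\mathbf x_t+A_t\mathbf z_{t-1}-\mathbf z_t,\tag{3}$$

$$\mathbf g_I=\tilde A_{I''}\,\mathbf g_{I'}+\mathbf g_{I''},\tag{4}$$

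$$\mathbf y_0=0,\qquad \mathbf y_b=\tilde A_{I(b)}\,\mathbf y_a+\mathbf g_{I(b)}\quad\text{where } I(b)=(a,b].\tag{5}$$

Then replace $\mathbf z$ by $\mathbf z+\mathbf y$. Equation 3 is the exact residual. Equation 4 runs from short intervals to long ones and equation 5 from long to short, as in the usual two-sweep scan (Blelloch, 1990).

### 2.3 Convergence and cost

**Proposition 1 (Geometric convergence).** *After $R\ge1$ passes from $\mathbf z=0$, every entry of $\mathbf z-\mathbf h$ has mean square at most $2^{-R}\,T\,\|\mathbf h\|_\infty^2$.*

A pass uses $T-1$ crude approximations, so one might expect their errors to overwhelm it. They do not, because the noise that $\tilde A_I$ adds to a vector is $1/K$ times the second moment that the vector loses across $I$. Those losses telescope over disjoint intervals. Each of the $d$ scales therefore returns at most a $1/K$ fraction of an error as new noise.

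**Theorem 1 (Scanning lagged states).** *Let equation 1 be stable, let $0<\epsilon,\delta\le1/2$, and put $\kappa=\log(L/\epsilon\delta)$. A randomized parallel algorithm with shared memory and unit-cost arithmetic computes every $h_t$ to within $\epsilon\|h\|_\infty$ with probability at least $1-\delta$. Its work and depth are*

$$O\Big(\kappa\Big(\sum_t|\mathcal P_t|+L\log^3L\Big)\Big)\qquad\text{and}\qquad O(\kappa\log L\log\log L).$$

Neither bound depends on the length of the lags. Listing the entries of equation 2 in order gives an instance of equation 1. Stable dense $n\times n$ transitions therefore cost $Tn^2$ up to logarithmic factors, with no matrix multiplication.

## 3 WHAT A STACK OF SCANS CAN SIMULATE

Theorem 1 follows pointers to arbitrary addresses, which an SSM layer cannot do. This section defines what a layer can do (§3.1), and then treats stable gates (§3.2) and rotation gates (§3.3).

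### 3.1 Wavefronts and scan stacks

A *wavefront* with $C$ channels on the $W\times W$ grid is

$$\mathbf h_{ij}=U_{ij}\mathbf h_{i-1,j}+V_{ij}\mathbf h_{i,j-1}+\mathbf x_{ij}\in\mathbb R^C,\tag{6}$$

with zero states outside the grid. It is stable if every row of $[U_{ij}\ V_{ij}]$ has absolute sum at most one. Mamba2D averages two decayed neighbors, so each of its state entries is a stable wavefront with $C=1$.

In a *scan stack*, each token has a register. Initially the register holds the token's own gates and input, its position, and independent random bits, which we call a random positional embedding. A layer has $N$ scalar state entries in total. Each runs in row-major or column-major order, forward or reversed, and computes

$$S_t=\Big(\prod_{p\in\{0,\pm W\}}\alpha^{(p)}_{t-p}\Big)S_{t-1}+\sum_{p\in\{0,\pm W\}}w^{(p)}_{t-p}.\tag{7}$$

Here $\alpha_s^{(p)}\in[0,1]$ and $w_s^{(p)}\in[-2^\beta,2^\beta]$ are arbitrary measurable functions of the register at $s$, and terms outside the grid are omitted. Each token reads its $N$ values $S_t$ with arbitrary errors of at most $2^{-\beta}$, and then updates its register by an arbitrary measurable function. We call $\beta$ the *precision*.

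The vision mixer of Delay-SSD is the case in which $\alpha^{(p)}=\exp(-A\Delta^{(p)})$ and $w^{(p)}$ is an entry of $\Delta^{(p)}\mathbf k^{(p)}\mathbf v^\top$. Dropping the lags gives the four-scan Mamba-2 mixer.

A stack *computes* a class of wavefronts to error $\epsilon$ with probability $1-\delta$ if the following holds for all gates in the class and all $\|\mathbf x\|_\infty\le1$. With probability at least $1-\delta$ over the embedding, every token outputs its $\mathbf h_{ij}$ to within $\epsilon$ in each entry, whatever the read errors.

### 3.2 Stable gates

**Theorem 2 (Scans simulate stable wavefronts).** *Fix $C$, let $0<\epsilon,\delta\le1/2$, and put $\kappa=\log(W/\epsilon\delta)$. One scan stack with $O(\kappa\log W)$ layers, $N=O(\log^2W)$ and $\beta=O(\kappa\log W)$ computes all stable wavefronts to error $\epsilon$ with probability $1-\delta$. It uses no lags and only decays $0$ and $1$. Its token functions are circuits of size polynomial in $\kappa$ acting on binary digits.*

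By averaging, for each distribution of inputs some fixed embedding succeeds with probability $1-\delta$. The reason scans suffice is that the strip between two anti-diagonals is a crossbar: each source owns a row and each destination owns a column.

### 3.3 Rotation gates: what lags cannot buy

A *rotation wavefront* has one wire along each column and one along each row. Each token rotates the two wires that cross there:

$$\begin{pmatrix}h^{\downarrow}_{ij}\\ h^{\rightarrow}_{ij}\end{pmatrix}=\begin{pmatrix}\cos\theta_{ij}&-\sin\theta_{ij}\\ \sin\theta_{ij}&\cos\theta_{ij}\end{pmatrix}\begin{pmatrix}h^{\downarrow}_{i-1,j}\\ h^{\rightarrow}_{i,j-1}\end{pmatrix}+\mathbf x_{ij}.\tag{8}$$

The transition across every rectangle is orthogonal, so the recurrence is well conditioned. It need not be stable in our sense, since an absolute row sum can reach $\sqrt2$.

**Theorem 3 (The depth of a rotation wavefront).** *There are absolute constants $c_0,N_0>0$ for which the following hold.*

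*(a) Let $\beta\ge\log W$. Every scan stack that computes rotation wavefronts to error $1/4$ with probability $9/10$ has depth*

$$\ell\ \ge\ c_0\sqrt{\frac{W}{N\beta\log W}}.$$

*(b) For $N\ge N_0$ and $0<\epsilon\le1/2$, a deterministic stack without lags computes them to error $\epsilon$ with $\beta=O(\log(W/\epsilon))$ and $\ell=O(\sqrt{W/N}+\log W)$.*

For part (a), we place a chain of square tiles in the grid, each implementing a random orthogonal matrix. A stack then becomes a protocol for the following problem.

**Proposition 2 (Chasing a vector).** *Let $m$ be even. Players $1,\dots,k$ hold independent Haar-distributed $Q_j\in\mathrm O(m)$. Fix a unit vector $\mathbf v_0$ and put $\mathbf v_j=Q_j\mathbf v_{j-1}$. In each of $D$ rounds the players simultaneously publish messages of fixed lengths, at most $B$ bits per player in total. Every estimate $\hat{\mathbf v}$ made from the transcript satisfies*

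$$\mathbb E\|\hat{\mathbf v}-\mathbf v_k\|^2\ \ge\ 1-\frac Dk-O\Big(\frac{B\log m}{m^2}\Big).$$

An induction that tracks how far the vector has advanced loses too much here, because a player can publish its matrix on a subspace and let part of the vector through early. We instead charge each piece of knowledge to the round in which it is published.

## 4 RELATED WORK

**Multi-dimensional SSMs.** Recent line-scan models keep one dimension sequential (Jiang et al., 2026; Merali et al., 2026). The closest algorithm is that of pLSTM (Pöppel et al., 2025), which merges dense boundary transitions hierarchically. Such merging costs order $W^3$ with ordinary matrix products, and $W^{9/4+o(1)}$ with the exponent announced by OpenAI (2026). For stable gates, Theorem 1 gives $W^2$ up to logarithmic factors, at the price of randomness and approximation. Theorem 3(b) uses the dense merging inside tiles. Routing on segmented rows and columns is standard for reconfigurable meshes (Miller et al., 1993).

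**Approximate solvers.** Correcting a residual by sampling goes back to Halton (1962), and coarse propagators on nested time intervals underlie multigrid in time (Falgout et al., 2014). Closest to our analysis, Chen et al. (2023) combine dyadic shortcuts with Richardson iteration for regular and permutation branching programs, charging errors to a quantity that telescopes. Our charge is an entrywise variance, as in the total-variance arguments of Azar et al. (2013), so it needs no regularity and no stationary distribution. Diagonally dominant systems have nearly linear-work parallel solvers in the symmetric case (Peng & Spielman, 2014) and nearly linear sequential solvers in the directed case (Cohen et al., 2018). Those solvers also handle cycles, but they rely on graph sparsification and do not address computation by scans.

**Lower bounds.** Zubić et al. (2026) turn deep SSMs into protocols by exchanging affine summaries of blocks, and we do the same on a grid. Proposition 2 is a continuous analogue of pointer chasing (Nisan & Wigderson, 1993). The idea of cleaning a protocol by publishing high-variance measurements is due to Girish et al. (2023), who use it for Gaussian inputs. We add a second cleaning step, which keeps the covariance bounded along a product of any length.

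## 5 CONCLUSION

With randomness and polylogarithmic overhead, row and column scans compute every stable 2-D wavefront. In this sense Delay-SSD gives up little by lagging inputs rather than states. For rotation gates, one wavefront layer is worth about $\sqrt W$ scan layers of polylogarithmic state and precision, with or without lags $\pm W$.

**Limitations.** The results concern expressivity and asymptotic cost. We report no experiments and make no claim about learning or speed at current image sizes. Theorems 1 and 2 are randomized, and they do not give relative accuracy for very small states. Theorem 3(a) does not cover arbitrary long lags, which can move a whole tile in one layer.

## REFERENCES

Anonymous. Delay-SSD: Reading past the decay with lagged state updates. Under review at ICLR 2027, 2026.

M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

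E. Baty et al. Mamba2D: A natively multi-dimensional state-space model for vision tasks. arXiv:2412.16146, 2026.

G. E. Blelloch. Prefix sums and their applications. Technical report, Carnegie Mellon University, 1990.

L. Chen, W. M. Hoza, X. Lyu, A. Tal, and H. Wu. Weighted pseudorandom generators via inverse analysis of random walks and shortcutting. In *FOCS*, 2023.

M. B. Cohen et al. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. In *FOCS*, 2018.

T. Dao and A. Gu. Transformers are SSMs: Generalized models and efficient algorithms through structured state space duality. In *ICML*, 2024.

R. D. Falgout et al. Parallel time integration with multigrid. *SIAM Journal on Scientific Computing*, 2014.

U. Girish, M. Sinha, A. Tal, and K. Wu. Fourier growth of communication protocols for XOR functions. In *FOCS*, 2023.

J. H. Halton. Sequential Monte Carlo. *Proceedings of the Cambridge Philosophical Society*, 1962.

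Y. Jiang et al. Scaling parallel sequence models to foundation-scale vision encoders. arXiv:2606.00746, 2026.

E. Merali et al. Parallel scan recurrent neural quantum states for scalable variational Monte Carlo. arXiv:2605.13807, 2026.

R. Miller, V. K. Prasanna-Kumar, D. I. Reisis, and Q. F. Stout. Parallel computations on reconfigurable meshes. *IEEE Transactions on Computers*, 1993.

N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 1993.

OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, 2026.

R. Peng and D. A. Spielman. An efficient parallel solver for SDD linear systems. In *STOC*, 2014.

K. Pöppel et al. pLSTM: parallelizable Linear Source Transition Mark networks. arXiv:2506.11997, 2025.

M. Reck, A. Zeilinger, H. J. Bernstein, and P. Bertani. Experimental realization of any discrete unitary operator. *Physical Review Letters*, 1994.

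N. Zubić, Q. Li, Y. Wang, and D. Scaramuzza. On the expressive power and limitations of multi-layer SSMs. arXiv:2604.14501, 2026.

## A IMPLEMENTATION AND COMPLEXITY

We derive Theorem 1 from Proposition 1. Take $T=L$ and $\mathbf h_t=(h_1,\dots,h_t)$, so that $A_t$ is an identity matrix with one row of gates appended. Run $R=\lceil\log(L^2/\epsilon^2\delta)\rceil$ passes and return $\mathbf z_L$. Markov's inequality and a union bound over its $L$ entries give the stated accuracy. It remains to run a pass without storing $L^2$ numbers.

**Storage.** Call a trajectory *nested* if $\mathbf z_b$ begins with $\mathbf z_a$ whenever $I(b)=(a,b]$. For such a trajectory we store only the entries of $\mathbf z_b$ indexed by $I(b)$, which is $O(Ld)$ numbers in all. The binary expansion of $t$ partitions $(0,t]$ into intervals of the form $I(b)$, and entry $v$ of $\mathbf z_t$ is stored with the one containing $v$. That interval is determined by the highest bit in which $t$ and $v-1$ differ, so a table lookup finds it.

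A pass preserves nestedness. If $\mathbf z$ is nested and $I(b)=(a,b]$, then both $\mathbf z_{b-1}$ and $\mathbf z_b$ begin with $\mathbf z_a$. The residual at $b$ is therefore supported on $I(b)$. Each $\tilde A_I$ copies its argument and appends $|I|$ entries. An earlier half is the longest dyadic interval with its right endpoint, so induction in equation 4 shows that every $\mathbf g_I$ ending at $b$ is supported on $I(b)$. By equation 5, $\mathbf y$ is nested, and so is $\mathbf z+\mathbf y$.

**Cost of a pass.** The residual takes $O(\sum_t|\mathcal P_t|+Ld)$ work and $O(d)$ depth. The samples come from $dK$ independent sequences $(F_t)$, with $K$ for each interval length. Each sequence is drawn by binary search in the cumulative absolute gates and composed by pointer doubling, in $O(Ld)$ work and $O(d)$ depth. The two sweeps take $O(Ld(K+d))$ work and $O(d\log K)$ depth. Multiplying by $R$ proves Theorem 1. □

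## B PROOFS

**Proposition 1 (geometric convergence).** In this proof, absolute values, squares and inequalities are entrywise. For $I=(a,b]$ put

$$P_I=|A_b|\cdots|A_{a+1}|,\qquad \Gamma_I(\mathbf f)=P_I\mathbf f^2-(A_I\mathbf f)^2.$$

Since each row of $F_t$ has at most one nonzero entry, $(F_I\mathbf f)^2=|F_b|\cdots|F_{a+1}|\mathbf f^2$. Hence $\Gamma_I(\mathbf f)$ is the variance of $F_I\mathbf f$, and each of its entries is a nonnegative quadratic form in $\mathbf f$. For $a\le c\le b$, the definition gives

$$\Gamma_{(a,b]}(\mathbf f)=P_{(c,b]}\Gamma_{(a,c]}(\mathbf f)+\Gamma_{(c,b]}(A_{(a,c]}\mathbf f).\tag{9}$$

For any family of disjoint intervals $(a,b]\subseteq(c,t]$ we also have

$$\sum_{(a,b]}P_{(b,t]}\,\Gamma_{(a,b]}(A_{(c,a]}\mathbf f)\le P_{(c,t]}\mathbf f^2.\tag{10}$$

To see this, put $\mathbf q_s=P_{(s,t]}(A_{(c,s]}\mathbf f)^2\ge0$. The term for any interval $(a,b]$ equals $\mathbf q_a-\mathbf q_b$ and is nonnegative. So $\mathbf q_s$ is nonincreasing, and the sum is at most $\mathbf q_c$.

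Let $\mathcal D_t$ be the set of dyadic subintervals $I=(a_I,b_I]$ of $(0,t]$ with length at least two. For an error trajectory $\mathbf e=\mathbf h-\mathbf z$, define the potential

$$\Phi_t(\mathbf e)=\sum_{I\in\mathcal D_t}P_{(b_I,t]}\,\Gamma_I(\mathbf e_{a_I}).$$

Fix $\mathbf e$, and let $\mathbf e'=\mathbf e-\mathbf y$ be the error after one more pass.

*The noise terms are orthogonal.* With exact matrices, the pass would compute $\mathbf g_{(a,b]}=\mathbf e_b-A_{(a,b]}\mathbf e_a$ and $\mathbf y=\mathbf e$. Each sampled matrix $\tilde A_J$ is applied exactly once: in equation 4 if $J$ is a later half, and in equation 5 otherwise. Let $\mathbf f_J$ be its argument, and put

$$\boldsymbol\xi_J=(\tilde A_J-A_J)\mathbf f_J.$$

The vector $\mathbf f_J$ depends only on samples for intervals inside $(0,a_J]$. Ordered by right endpoint, the $\boldsymbol\xi_J$ are therefore martingale differences. They have mean zero, they are uncorrelated for different $J$, and

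$$\mathbb E\boldsymbol\xi_J^2=\mathbb E\Gamma_J(\mathbf f_J)/K.$$

By induction in equations 4 and 5, every vector computed at time $c$ equals its exact value plus a *noise sum* $\sum_{J\in\mathcal S}A_{(b_J,c]}\boldsymbol\xi_J$, for a nonrandom set $\mathcal S\subseteq\mathcal D_c$. No $J$ occurs twice, because $\mathbf g_I$ involves only proper subintervals of $I$ and $\mathbf y_a$ only subintervals of $(0,a]$. Define

$$\mathbf n_t=\sum_{J\in\mathcal D_t}P_{(b_J,t]}\,\mathbb E\boldsymbol\xi_J^2.$$

If each $I\in\mathcal D_t$ is assigned a noise sum $\mathbf u_I$ at time $a_I$, then

$$\sum_{I\in\mathcal D_t}P_{(b_I,t]}\,\mathbb E\Gamma_I(\mathbf u_I)\le d\,\mathbf n_t.\tag{11}$$

Indeed, the cross terms vanish, and for each $\boldsymbol\xi_J$ we apply equation 10 once for each of the $d$ lengths of $I$.

Every $-\mathbf e'_c$ is a noise sum. Equation 11 and the inequality $(A_I\mathbf f)^2\le P_I\mathbf f^2$ therefore give

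$$\mathbb E\Phi_t(\mathbf e')\le d\,\mathbf n_t,\qquad \mathbb E(\mathbf e'_t)^2\le\mathbf n_t.\tag{12}$$

*The noise is small.* Write $\mathbf f_J=\bar{\mathbf f}_J+\mathbf u_J$ as its exact value plus a noise sum. If $J$ is used in equation 5, then $\bar{\mathbf f}_J=\mathbf e_{a_J}$. If $J=(c,b]$ is the later half of $I=(a,b]$, then $\bar{\mathbf f}_J=\mathbf e_c-A_{(a,c]}\mathbf e_a$, and equation 9 gives

$$\Gamma_J(\bar{\mathbf f}_J)\le2\Gamma_J(\mathbf e_c)+2\Gamma_I(\mathbf e_a).$$

Here $I$ and $J$ have the same right endpoint. Each term of $\Phi_t(\mathbf e)$ is thus charged at most twice by its own interval and twice by its later half. With equation 11,

$$K\mathbf n_t=\sum_{J\in\mathcal D_t}P_{(b_J,t]}\big(\Gamma_J(\bar{\mathbf f}_J)+\mathbb E\Gamma_J(\mathbf u_J)\big)\le4\Phi_t(\mathbf e)+d\,\mathbf n_t.$$

Since $K=9d$, we get $\mathbf n_t\le\Phi_t(\mathbf e)/(2d)$. Both expectations in equation 12 are then at most $\Phi_t(\mathbf e)/2$. Initially $\Phi_t(\mathbf h)\le T\|\mathbf h\|_\infty^2$, because there are fewer than $T$ terms and every $P_I$ has row sums at most one. Iterating over independent passes finishes the proof. □

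**Theorem 2 (scans simulate stable wavefronts).** Truncate the gates and inputs toward zero to $O(\kappa)$ binary digits. This preserves stability. Since $\|\mathbf h\|_\infty\le2W$ and there are fewer than $2W$ anti-diagonals, it changes $\mathbf h$ by at most $\epsilon/3$. A token can now sample its rows of $F_t$ exactly from its random bits.

Give token $(i,j)$ the time $i+j-1$. Then equation 6 has the form of equation 2 with $T=2W$, where $\mathbf h_t$ lists the states on anti-diagonal $t$. By Proposition 1, $R=O(\kappa)$ passes give error $\epsilon/3$ everywhere with probability $1-\delta$. Store every vector of time $t$, and the rows of every $F_I$ ending at $t$, on anti-diagonal $t$. A pointer from $(i,j)$ always leads to some $(i',j')$ with $i'\le i$ and $j'\le j$.

Fix a dyadic length. In a *fetch*, for all dyadic intervals $(a,b]$ of that length at once, each token at time $b$ obtains an integer from the token at time $a$ to which it points. We claim that a fetch takes two layers and $O(1)$ state entries.

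Use separate entries for even-numbered and odd-numbered intervals, so that the strips of times $[a,b]$ served by one entry are disjoint. Set the decay to $0$ at the first token of each row or column segment of a strip, in scan order, and to $1$ elsewhere.

1. In the first layer, each token at time $a$ sends its integer rightward along its row. Each token $(i,j)$ at time $b$ sends the row index $i'$ of its pointer upward along its column.
2. The token $(i',j)$ lies in the strip and has received both. In the second layer, it recognizes its own row index and sends the integer down its column.

Each segment has at most one writer, and rounding to integers removes the read errors. This proves the claim.

The residual takes $O(1)$ fetches. Composing the $dK$ pointer sequences takes $d$ stages of $O(dK)$ parallel fetches. Each sweep takes $O(d)$ stages of $O(K)$ parallel fetches. A pass therefore uses $O(\log W)$ layers with $N=O(\log^2W)$.

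Every $\tilde A_I$ has absolute row sums at most one, so a pass enlarges magnitudes and rounding errors by a factor of at most $W^{O(1)}$. Fixed-point numbers of $O(\kappa\log W)$ bits, transmitted as integers, thus keep the rounding error below $\epsilon/3$. Each token performs polynomially many operations in $\kappa$ on such numbers. □

Proposition 2 needs two lemmas. Relative entropy $\mathrm{KL}$ uses natural logarithms.

**Lemma 1 (A mean costs entropy).** *A law on $\mathrm O(n)$ with mean $M$ has relative entropy at least $n\|M\|_F^2/6$ with respect to Haar measure. A law on the unit sphere of $\mathbb R^n$ with mean $\boldsymbol\mu$ has relative entropy at least $n\|\boldsymbol\mu\|^2/6$ with respect to the uniform law.*

*Proof.* Write a standard Gaussian matrix in polar form $G=QS$. Then $Q$ is Haar and independent of $S$, and $\mathbb ES=\sigma I$ for some $\sigma>0$. A uniformly chosen singular value of $G$ has mean $\sigma$, second moment $n$ and fourth moment $n(2n+1)\le3n^2$. Hölder's inequality gives $\sigma^2\ge n/3$. Since $\mathbb E[G\mid Q]=\sigma Q$, Jensen's inequality gives

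$$\mathbb Ee^{\langle Y,Q\rangle}\le\mathbb Ee^{\langle Y,G\rangle/\sigma}\le e^{3\|Y\|_F^2/(2n)}.$$

By the variational formula for relative entropy, $\mathrm{KL}\ge\langle Y,M\rangle-3\|Y\|_F^2/(2n)$. Take $Y=nM/3$. For the sphere, use the same moment bound with $Y$ supported on one column. □

Put $\lambda=384\ln(2m+1)$. Call a law of $Q\in\mathrm O(m)$ with mean $M$ *clean* if there is a subspace $E$ on which $Q$ is almost surely constant, and

- (i) $\operatorname{Var}(\mathbf u^\top Q\mathbf v)\le\lambda/m$ for all unit vectors $\mathbf u,\mathbf v$;
- (ii) $\|M\mathbf v\|\le1/2$ for all unit vectors $\mathbf v\perp E$.

Haar measure is clean, with $E=\{0\}$.

**Lemma 2 (Cleaning).** *The players of Proposition 2 can append real-valued messages, without adding rounds, so that after every round the $Q_j$ are independent and clean given the transcript. Moreover, the final conditional means satisfy $\mathbb E\|M_j\|_F^2\le192B/m$.*

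*Proof.* Each message depends only on its sender's matrix and on earlier rounds. Conditional independence is therefore preserved, and only a player's own messages change the conditional law of its matrix.

Fix a player, and start with $E=\{0\}$. After its original message in each round, the player repeats the following steps until the conditional law is clean.

- *Scalar step.* If (i) fails for $\mathbf u,\mathbf v$, publish $\mathbf u^\top Q\mathbf v$ rounded to the nearest multiple of $1/m$.
- *Vector step.* Otherwise (ii) fails for some $\mathbf v\perp E$. Publish $Q\mathbf v$ exactly and add $\mathbf v$ to $E$. If $\dim E$ reaches $m/2$, publish all of $Q$ and set $E=\mathbb R^m$.

The vectors are chosen by a fixed measurable rule from the public conditional law. Let $n_1$ and $n_2$ be the expected total numbers of scalar and vector steps.

The conditional mean $M$ is a martingale that starts at zero. A scalar step leaves its measurement with variance at most $1/(4m^2)$, so it raises $\|M\|_F^2$ by at least $\lambda/(2m)$ in expectation. Since $\|M\|_F^2\le m$, cleaning ends almost surely. At the end of the protocol,

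$$\mathbb E\|M\|_F^2\ge n_1\lambda/(2m).\tag{13}$$

Let $\mathcal K$ be the relative entropy of the conditional law of $Q$ with respect to Haar measure conditioned on the published values on $E$. Initially $\mathcal K=0$. A message with $r$ possible values raises $\mathcal K$ by at most $\ln r$ in expectation. By the chain rule, a vector step lowers it in expectation by the relative entropy of $Q\mathbf v$ with respect to the uniform law on the unit sphere of $(QE)^\perp$. That space has dimension at least $m/2$, so by Lemma 1 the decrease is at least $m/48$. Publishing $Q$ sets $\mathcal K$ to zero. Summing over steps and using Fatou's lemma,

$$\mathbb E\mathcal K+n_2m/48\le B+n_1\ln(2m+1).$$

If $Q$ was not published, Lemma 1 applied on $E^\perp$ gives $\|M\|_F^2\le\dim E+12\mathcal K/m$. If it was, $\|M\|_F^2=m$ is twice the number of vector steps. Hence

$$\mathbb E\|M\|_F^2\le2n_2+\frac{12\,\mathbb E\mathcal K}m\le\frac{96B}m+\frac{n_1\lambda}{4m}.$$

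By equation 13, the last term is at most half of the left side. □

**Proposition 2 (chasing a vector).** Extra messages can only help the estimate, so we may use the protocol of Lemma 2.

*The uncertainty is spread over all directions.* Condition on the transcript after any round. Let $\mathbf v_j$ have mean $\boldsymbol\mu_j$ and covariance $\Sigma_j$. By conditional independence, $\boldsymbol\mu_j=M_j\boldsymbol\mu_{j-1}$ and

$$\Sigma_j=M_j\Sigma_{j-1}M_j^\top+\Xi_j,\qquad \Xi_j=\mathbb E\big[(Q_j-M_j)\mathbf v_{j-1}\mathbf v_{j-1}^\top(Q_j-M_j)^\top\big].$$

Let $\Pi$ be the orthogonal projection onto $(Q_jE_j)^\perp$. The range of $Q_j-M_j$ lies in that space, so (i) gives $\Xi_j\preceq(\lambda/m)\Pi$. The matrix $M_j$ maps $E_j$ isometrically onto $Q_jE_j$ and maps $E_j^\perp$ into $(Q_jE_j)^\perp$. So (ii) gives $M_jM_j^\top\preceq I-\tfrac34\Pi$. Starting from $\Sigma_0=0$, induction yields

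$$\Sigma_j\preceq\frac{2\lambda}m\Big(I-\frac34\Pi\Big)+\frac\lambda m\Pi\preceq\frac{2\lambda}mI.\tag{14}$$

*A round gains about one link.* Let a superscript $r$ denote conditioning on the first $r$ rounds, and put $\Delta_j^r=M_j^r-M_j^{r-1}$. Given $r-1$ rounds, $\Delta_j^r$ is a function of $Q_j$, so it is independent of $\mathbf v_{j-1}$. Under that conditioning, equation 14 gives

$$\mathbb E\|\Delta_j^r\mathbf v_{j-1}\|^2\le\mathbb E\|\Delta_j^r\boldsymbol\mu_{j-1}^{r-1}\|^2+\frac{2\lambda}m\mathbb E\|\Delta_j^r\|_F^2.\tag{15}$$

By Jensen's inequality and the orthogonality of $Q_j$, the first term on the right is at most

$$\mathbb E\|(Q_j-M_j^{r-1})\boldsymbol\mu_{j-1}^{r-1}\|^2=\|\boldsymbol\mu_{j-1}^{r-1}\|^2-\|\boldsymbol\mu_j^{r-1}\|^2.$$

For each $r$, these differences sum over $j$ to at most one.

By conditional independence, $M_j^r$ remains the conditional mean of $Q_j$ when $\mathbf v_{j-1}$ is also given. So both $M_j^r$ and $M_j^r\mathbf v_{j-1}$ are martingales in $r$ that start at zero, and their increments are orthogonal. Summing equation 15 over $r$ and $j$, and applying Lemma 2, gives

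$$\sum_{j=1}^k\mathbb E\|M_j^D\mathbf v_{j-1}\|^2\le D+k\cdot\frac{2\lambda}m\cdot\frac{192B}m.$$

Every $M_j^D$ is a contraction, so for each $j$,

$$\mathbb E\|\boldsymbol\mu_k^D\|^2\le\mathbb E\|M_j^D\boldsymbol\mu_{j-1}^D\|^2\le\mathbb E\|M_j^D\mathbf v_{j-1}\|^2.$$

Averaging over $j$ gives $\mathbb E\|\boldsymbol\mu_k^D\|^2\le D/k+384\lambda B/m^2$. The best estimate is $\boldsymbol\mu_k^D$, and its mean squared error is $1-\mathbb E\|\boldsymbol\mu_k^D\|^2$. □

**Theorem 3(a) (lower bound).** *One tile applies any orthogonal matrix.* We use a triangular array of rotations, as in Reck et al. (1994). Let $\mathbf v$ enter an $m\times m$ tile from the left and let zero enter from above. Fix $Q\in\mathrm O(m)$ with first row $\mathbf q^\top$.

A quarter turn at $(1,1)$ moves $v_1$, with either sign, onto the first column wire. By spherical coordinates, the rotations at $(2,1),\dots,(m,1)$ can make this wire leave with the value $\mathbf q^\top\mathbf v$. Rows $2,\dots,m$ then carry the coordinates of $\mathbf v$ in an orthonormal basis of $\mathbf q^\perp$, which contains the other rows of $Q$. Repeat from $(2,2)$, with identity gates above the diagonal. The tile then sends $Q\mathbf v$ downward. The transposed layout takes a vector from above and sends its image to the right.

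Let $k\ge8$ be even, with $km\le W$. Starting at token $(1,2)$, place $k$ tiles in a staircase that alternates between the two layouts, with tile $j$ applying $Q_j$. All other gates are the identity. Put input $1$ on the first $m$ row wires in column 1, and zero elsewhere. With $\mathbf v_0=(1,\dots,1)/\sqrt m$, the $m$ tokens just to the right of the last tile carry $\sqrt m\,\mathbf v_k$.

*A layer is two rounds.* Fix the embedding and make it public. Player $j$ maintains the registers in tile $j$, and everyone maintains those outside the tiles.

In the first round, each player publishes the factors $\alpha$ and writes $w$ of its boundary tokens. Lags $\pm W$ connect only adjacent tokens, so each token's total decay and write in equation 7 are now known to whoever maintains it.

Each scan crosses a tile in $m$ contiguous segments. In the second round, for every state entry and segment, the player publishes the product of the decays and the final state reached from zero. Everyone can then compute the states outside the tiles and at the entrance of every segment. Each player continues inside its own tile.

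All states are $O(W^22^\beta)$ and all decays lie in $[0,1]$. Rounding the published numbers to accuracy $\eta$ therefore changes a state by $O(W^42^\beta\eta)$. Since $\beta\ge\log W$, using $O(\beta)$ bits per number keeps this within the permitted read error. An $\ell$-layer stack thus gives a protocol with

$$D=2\ell,\qquad B=O(\ell mN\beta).$$

*Choice of parameters.* Take $k=8\ell$, and let $m$ be the least even integer above $C_1\ell N\beta\log W$ for a large absolute constant $C_1$. Suppose that $km\le W$. For every embedding, Proposition 2 bounds the mean squared error below by $1-\frac14-\frac14=\frac12$.

On the other hand, the stack's $m$ outputs to the right of the last tile are public. Divide them by $\sqrt m$ and project onto the unit ball. The squared error is at most $1/16$ when the stack succeeds and at most $4$ otherwise. Its mean is at most $\frac1{16}+\frac4{10}<\frac12$, a contradiction. Hence $8\ell m>W$, which gives the claimed bound. □

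**Theorem 3(b) (upper bound).** A square of side $s$ maps its $2s$ entering wires to its $2s$ leaving wires by an orthogonal matrix plus an offset. Store each of the matrix's four $s\times s$ blocks with one entry per token. Store vectors on the square's diagonal, which every wire crosses.

Scans with decays $0$ and $1$ broadcast and sum along row and column segments. They provide two operations, which run in all squares of a given side at once.

- Applying a stored affine map takes $O(1)$ layers: broadcast along columns, multiply locally, and sum along rows. Passing a wire's value to another square along its row or column also takes $O(1)$ layers.
- In $O(1+s/N)$ layers, each token can read one number from every token in its row and column of the square, $\Omega(N)$ at a time. This suffices to multiply stored matrices and to move blocks between quadrants.

The map of a square is the composition of the maps of its four quadrants, each extended by the identity. The maps of all dyadic squares up to side $m$ are therefore built in $O(\log m+m/N)$ layers.

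Next, apply the maps of the $m\times m$ tiles one anti-diagonal of tiles at a time, in $O(W/m)$ layers. Each tile now knows its entering wires. Descending through the stored quadrants recovers every state in $O(\log m)$ more layers. Choosing $m$ to be a power of two within a factor two of $\min\{W,\sqrt{WN}\}$, with $m\le W$, gives the claimed depth.

Finally, all the exact matrices are orthogonal and all the vectors have norm $O(W^2)$. Rounding errors thus grow by at most a factor $W^{O(1)}$, and $O(\log(W/\epsilon))$ bits suffice. □
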